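# Repulsive Sampling for Hybrid Evaluation: How Much Can Be Gained Without Ever Losing

Claude

*Autonomous unpublished manuscript*

## Abstract

Stratified prediction-powered inference (`StratPPI`) uses an autorater to decide which examples receive human labels. With proportional allocation it is never worse than i.i.d. sampling, however poor the autorater. We determine how far this guarantee can be pushed. With $d$ autorater scores, stratification can need $e^{\Omega(d)}$ labels to halve the variance, and every non-adaptive procedure with the guarantee can need $\Omega(d)$. We construct a sampling design that attains the linear bound.

The design makes sampled examples repel one another in score space. For every input distribution, label distribution and sample size, the plain label average has variance and exponential moments no larger than under i.i.d. sampling. At the same time, the sum of any unit-bounded score vectors is sub-Gaussian with constant 1, in any dimension. This constant is optimal even without the guarantee. A variant matches prediction-powered inference with oracle weights up to an additive $O(n^{-2})$ term in the variance, and no weights are estimated. Finally, the variance reduction of any non-adaptive, never-worse procedure is matched by one of these designs up to a factor of 13, for all binary labels simultaneously.

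## 1 Introduction

Hybrid evaluation of a language model combines a few human labels with many cheap autorater scores. The quality of the scores is unknown until labels have been collected. One therefore wants a method that gains when they are informative and loses nothing when they are not.

Scores can enter after labeling, through the estimator. Prediction-powered inference (`PPI`) does this with a weight fitted to the labels [3, 4]. It loses nothing asymptotically, but it can lose in finite samples [21]. Scores can also enter before labeling, through the sample. Fisch et al. [13] take this route with `StratPPI`, and their Proposition 1 shows that proportional stratification never increases the variance.

Stratification, however, has little capacity. A budget of $n$ labels supports at most $n$ strata, and a stratum carries only $\log n$ nats about an example. This is enough for one score. It is not enough for a panel of judges, a long rubric or an embedding. Designs that balance many covariates exist, but their guarantees permit a loss on outcomes that the covariates do not predict [9, 16]. We ask whether that loss is necessary when the benchmark is i.i.d. sampling.

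It is not. We draw the $n$ examples jointly, with probability proportional to

$$\prod_{i} h(x_i)\prod_{i<j}\big(1-\langle \psi(x_i),\psi(x_j)\rangle\big),$$

where $\psi$ is built from the scores and $h$ gives each draw the correct marginal. This design is never worse than i.i.d. sampling in variance, in exponential moments or, for binary labels, under any convex loss. It also balances the scores with the best possible worst-case constant.

Two technical steps give the balance. The first adds two fictitious examples to the population, which turns the never-worse property into a sharp covariance bound. The second extends the trickle-down argument from the theory of high-dimensional expanders, and reduces an oracle inequality for $n$ draws to a calculation for two. We then prove lower bounds for stratification and for all non-adaptive never-worse procedures.

## 2 Related Work

`PPI` was introduced in [3], and `PPI++` [4] added the tuned weight. Later work recalibrates the score [26] or samples actively [29]. Mani et al. [21] compute the finite-sample cost of tuning. Stratification on predictions or other one-dimensional summaries is studied in [13, 22, 27].

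Proportional stratification and sampling without replacement are the classical designs that dominate i.i.d. sampling [17, 18]; see [14] for unequal probabilities. Both have negatively correlated counts, and we show that every design with that property has an exponential dependence on dimension. Cytrynbaum [9] proves a related dimension barrier for matched pairs. Latin hypercube sampling avoids the barrier at a variance cost of at most $n/(n-1)$ [24], but it needs independent coordinates that can be recombined freely.

The closest guarantees for high-dimensional balance come from discrepancy theory [6, 12], and in particular from the Gram–Schmidt Walk [7, 16]. Its variance is bounded by a ridge-regression loss in which the residual is multiplied by $1/\varphi$ and the penalty by $1/(1-\varphi)$, for a chosen $\varphi\in(0,1)$. See [9, Proposition 4.3] for a recent kernel version. For assigning treatments to a fixed set of units, some such trade-off is unavoidable [16]. Our setting is sampling from a known distribution. There we obtain a residual factor of exactly one with a finite penalty, for all exponential moments as well as the variance. We know of no comparable guarantee for the cube method [11] or other balanced designs.

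Our tools come from the theory of Lorentzian, or completely log-concave, polynomials [2, 8, 15]. Lee, Oh and Seo [20] showed that the partition function of a complete graph is Lorentzian when its nonnegative interaction matrix has one positive eigenvalue. Our normalizing constant has this form. Log-concavity is also known to give the product bound called entropic independence [1]. Parts (a) and (b) of Theorem 1 are therefore applications of existing ideas. Our contributions are the use of this law as a sampling design, the sharp balance bound in Theorem 1(c), the oracle inequality in Theorem 2, and the optimality results. The proof of Theorem 2 extends Oppenheim's trickle-down argument [23].

## 3 Preliminaries

All proofs are in Appendix A. The input $X$ has a known distribution $P$ with full support on a finite set $\mathcal X$. Its elements may be the examples in an unlabeled pool, or the cells of an arbitrarily fine partition with known weights. No statistical bound below depends on $|\mathcal X|$.

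A *label* is a real random variable $Y$ with finite variance and an arbitrary, unknown conditional law given $X$. The target is $\theta^*=\mathbb E[Y]$, and we write $\eta(x)=\mathbb E[Y\mid X=x]$. The autorater scores form a vector $f(x)$ in a real Hilbert space, scaled so that $\|f(x)\|\le1$.

### 3.1 Procedures that are never worse

Fix $n\ge2$. A *design* is a joint law for $(X_1,\dots,X_n)$. Given these inputs, the labels $Y_i$ are drawn independently from their conditional laws. A *procedure* is a design together with an estimator $T$, which may be biased, nonlinear or randomized. We write $\bar Y$ for the label average. The classical procedure uses $\bar Y$ with i.i.d. inputs.

**Definition 1.** A procedure is *never worse* if $\mathbb E[(T-\theta^*)^2]\le \mathrm{Var}(Y)/n$ for every label $Y\in\{0,1\}$.

Our lower bounds assume only this weak requirement. Our designs satisfy much stronger ones.

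### 3.2 The stratified and prediction-powered benchmarks

The following is the finite-sample identity behind Proposition 1 of [13].

**Proposition 1** (Proportional stratification [13]). *Let $\mathcal A_1,\dots,\mathcal A_K$ partition $\mathcal X$, with weights $w_k=P(\mathcal A_k)$ such that each $nw_k$ is an integer. Draw $nw_k$ inputs independently from each stratum. Then*

$$n\,\mathrm{Var}(\bar Y)=\mathrm{Var}(Y)-\sum_k w_k\big(\mathbb E[Y\mid X\in\mathcal A_k]-\theta^*\big)^2 .$$

Our second benchmark is `PPI` with i.i.d. inputs, unlimited unlabeled data and a fixed weight vector $\lambda$. Its error is an average of $n$ independent copies of

$$R_\lambda=Y-\theta^*-\langle\lambda,\,f(X)-\mathbb Ef(X)\rangle .$$

The best $\lambda$ depends on the unknown label distribution.

## 4 Repulsive sampling

Let $\psi$ map $\mathcal X$ into the open unit ball of a Hilbert space, and put $A(x,x')=1-\langle\psi(x),\psi(x')\rangle>0$. For weights $h:\mathcal X\to(0,\infty)$, define

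$$\mu_{n,h}(x_1,\dots,x_n)=\frac1{Z_n(h)}\prod_{i=1}^n h(x_i)\prod_{i<j}A(x_i,x_j),\tag{1}$$

where $Z_n(h)$ is the normalizing constant. By Lemma A.1, some $h$ gives every $X_i$ the marginal $P$. We call the resulting law the *repulsive design with features $\psi$*. If $\max_x\|\psi(x)\|=1$, we use any limit point, as $r\uparrow1$, of the designs with features $r\psi$.

The estimator is always $\bar Y$, which is unbiased.

### 4.1 A balanced design that is never worse

**Theorem 1.** *Let $\|\psi(x)\|\le1$ for all $x$. The repulsive design has the following properties.*

*(a) For every label $Y$ and every $t\in\mathbb R$,*

$$\mathrm{Var}(\bar Y)\le\frac{\mathrm{Var}(Y)}n,\qquad \mathbb E\,e^{t\sum_iY_i}\le\big(\mathbb E\,e^{tY}\big)^n .$$

*(b) For every binary label and every convex $\ell:\mathbb R\to\mathbb R$, we have $\mathbb E\,\ell(\sum_iY_i)\le\mathbb E\,\ell(\mathrm{Bin}(n,\theta^*))$.*

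*(c) Let $S=\sum_i\psi(X_i)$. For every $\lambda$,*

$$\mathrm{Var}\langle\lambda,S\rangle\le\|\lambda\|^2,\qquad \mathbb E\,e^{\langle\lambda,\,S-\mathbb ES\rangle}\le e^{\|\lambda\|^2/2}.$$

By (a), the Hoeffding, Bernstein and Chernoff bounds hold with their i.i.d. constants. Any function of $(X,Y)$ is itself a label. So for vector-valued outcomes, the covariance of the average is dominated by the i.i.d. covariance in the positive semidefinite order.

By (c), the fluctuations of the feature sum do not grow with $n$. Taking $\psi=f$ and combining (a) and (c) by the triangle inequality gives

$$\mathrm{sd}(\bar Y)\le\inf_\lambda\Big\{\frac{\mathrm{sd}(R_\lambda)}{\sqrt n}+\frac{\|\lambda\|}{n}\Big\}.\tag{2}$$

### 4.2 Optimal weighting of the autoraters without tuning

Squaring (2) leaves a cross term of order $n^{-3/2}$. Richer features remove it. The *lifted design* is the repulsive design with $\psi=(5^{-r/2}f^{\otimes r})_{r\ge1}$. Its interaction is

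$$A(x,x')=\frac{5-2\langle f(x),f(x')\rangle}{5-\langle f(x),f(x')\rangle}.\tag{3}$$

**Theorem 2.** *Let $C=100/9$. Under the lifted design, for every label $Y$, every $\lambda$ and every $t\in\mathbb R$,*

$$\mathrm{Var}(\bar Y)\le\frac{\mathrm{Var}(R_\lambda)}n+\frac{C\|\lambda\|^2}{n(n-1)},\tag{4}$$

$$\mathbb E\,e^{t\sum_i(Y_i-\theta^*)}\le\big(\mathbb E\,e^{tR_\lambda}\big)^n\exp\Big(\frac{Cn}{n-1}\cdot\frac{t^2\|\lambda\|^2}2\Big).\tag{5}$$

Neither the design nor the estimator involves $\lambda$. Setting $\lambda=0$ recovers the never-worse guarantee. Optimizing $\lambda$ shows that the plain average competes with oracle `PPI`, for every label collected on the sample.

**Example 1** ($d$ autoraters). Standardize $d$ scores to a vector $\phi(X)$ with mean zero and identity covariance. Let $L=\max_x\|\phi(x)\|^2$, which is of order $d$ when the standardized scores are bounded. Put

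$$f=\phi/\sqrt L,\qquad \beta=\mathbb E[Y\phi(X)],\qquad \sigma_*^2=\mathrm{Var}(Y)-\|\beta\|^2 .$$

Then $\sigma_*^2/n$ is the oracle `PPI` variance. Optimizing (4) over multiples of $\beta$ gives

$$n\,\mathrm{Var}(\bar Y)\le\sigma_*^2+\frac{CL}{n-1+CL}\big(\mathrm{Var}(Y)-\sigma_*^2\big).\tag{6}$$

The design thus obtains all but an $O(L/n)$ fraction of the oracle gain. If the scores are stratum indicators and their products with one autorater, then $\sigma_*^2$ is the asymptotic variance of proportional `StratPPI` with oracle stratum weights $\lambda_k$ and unlimited unlabeled data.

Independent batches yield a confidence interval of the oracle width.

**Corollary 1.** *Consider a sequence of problems as in Example 1, with $Y\in[0,1]$ and $\sigma_*$ bounded away from zero. Pool $B$ independent lifted designs of size $n_0$, so that $n=Bn_0$. Suppose $B\to\infty$ and $L/n_0\to0$. Let*

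$$\hat\sigma^2=\Big(\frac1n\sum_iY_i^2-\bar Y^2-\Big\|\frac1n\sum_iY_i\phi(X_i)\Big\|^2\Big)_+ .$$

*Then $\hat\sigma/\sigma_*\to1$ in probability. With $z_{1-\alpha/2}$ the standard normal quantile,*

$$\liminf\ \mathbb P\big(|\bar Y-\theta^*|\le z_{1-\alpha/2}\,\hat\sigma/\sqrt n\big)\ge1-\alpha .$$

### 4.3 Drawing the sample

The log-weights $a=\log h$ minimize the convex function

$$\Gamma(a)=\log Z_n(e^a)-n\sum_xP(x)a(x).\tag{7}$$

Its gradient is the expected count vector under $\mu_{n,e^a}$ minus $nP$. This can be estimated by simulation, without labels.

> **Algorithm 1: Repulsive sampling**
>
> 1. Form $A$ from the scores, using $\psi=f$ or (3).
> 2. Set $h=e^a$, where $a$ minimizes (7).
> 3. Start from any $(x_1,\dots,x_n)$. Repeatedly pick $i$ uniformly and redraw $x_i$ with probabilities proportional to $h(x)\prod_{j\ne i}A(x,x_j)$.
> 4. Label the final sample and return $\bar Y$.

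The local-to-global argument of [2, 19] (see also [10]) shows that step 3 mixes quickly.

**Proposition 2.** *Suppose $\max_x\|\psi(x)\|<1$. For every $h>0$, the chain in step 3 has stationary law $\mu_{n,h}$. On unordered samples its spectral gap is at least $1/n$.*

## 5 Lower bounds

### 5.1 All never-worse procedures

For a symmetric matrix $G$ indexed by $\mathcal X$, write $G[g]=\sum_{x,x'}P(x)P(x')G(x,x')g(x)g(x')$.

**Theorem 3.** *Consider any never-worse procedure.*

*(a) On binary labels, $T=\bar Y$ almost surely. The average marginal of the $X_i$ is $P$.*

*(b) There is a positive semidefinite $G$ with $\max_xG(x,x)\le n-1$ such that, for every binary label,*

$$n\,\mathbb E[(T-\theta^*)^2]=\mathrm{Var}(Y)-G[\eta].$$

*(c) There is a choice of $f$ whose lifted design satisfies $n\,\mathrm{Var}(\bar Y)\le\mathrm{Var}(Y)-G[\eta]/13$ for every label.*

Part (a) rests on the classical admissibility argument for a binomial proportion. It shows that any correction to $\bar Y$, including a fitted `PPI` weight, gives up the exact guarantee. All of the gain must come from the design. Part (c) shows that repulsive designs capture every achievable gain up to a constant factor. In particular, demanding Theorem 1(a) and (b) in place of Definition 1 costs at most a factor of 13.

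### 5.2 An exponential separation from stratification

Let $X=(X^{(1)},\dots,X^{(d)})$ be uniform on $\{-1,1\}^d$, and regard its coordinates as $d$ autoraters. One of them is perfect: $Y=(1+X^{(j)})/2$ for an unknown $j$. Let $V_j$ be a method's mean squared error divided by the classical one, and let $\bar V=d^{-1}\sum_jV_j$. For `StratPPI` we use the ratio of asymptotic variances, which does not charge it for tuning.

**Proposition 3.** *In this example, the following hold.*

*(a) Fix any $K$ strata and any scalar score $s(X)$. Even if the weights $\lambda_k$ and the allocation are optimized with knowledge of $j$, `StratPPI` has $\bar V\ge1-16\log(\sqrt2K)/d$.*

*(b) Suppose a design has average marginal $P$, and its counts $N_x=\#\{i:X_i=x\}$ satisfy $\mathrm{Var}(N_x)\le\mathbb EN_x$ and $\mathrm{Cov}(N_x,N_{x'})\le0$ for $x\neq x'$. Then $\bar Y$ has $\bar V\ge1-\sqrt{2\log(n)/d}$.*

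*(c) Every never-worse procedure has $\bar V\ge1-(n-1)/d$.*

*(d) The repulsive design with $\psi(x)=x/\sqrt d$ has $V_j\le d/n$ for every $j$.*

The hypothesis in (b) covers proportional stratification and fixed-size determinantal and strongly Rayleigh designs with the correct marginals. Since each stratum needs a label, the budgets compare as follows.

| Method | Labels for $\bar V\le1/2$ |
|---|---|
| `StratPPI` with oracle tuning | at least $e^{d/32}/\sqrt2$ |
| Any negatively correlated design | at least $e^{d/8}$ |
| Any never-worse procedure | at least $d/2+1$ |
| Repulsive design | $2d$ suffice |

### 5.3 Optimality of the constants

**Proposition 4.** *Fix any $n\ge2$.*

*(a) There are $P$ and a scalar $\psi$ with $|\psi|\le1$ such that every design with average marginal $P$ has $\mathrm{Var}(S)\ge1$.*

*(b) Let $w\le1/2$ with $nw\in\{\tfrac12,\tfrac32,\dots\}$. There is an instance of Example 1 with $L=(1-w)/w$ and $\sigma_*=0$ in which every design with average marginal $P$ has $n\,\mathrm{Var}(\bar Y)\ge\frac{L}{4n}\mathrm{Var}(Y)$.*

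*(c) If, for every $(P,f)$, some procedure has mean squared error at most the right side of (4) for all binary labels and all $\lambda$, then $C\ge1$.*

Thus Theorem 1(c) is exactly sharp, and the order $L/n$ in (6) cannot be improved. The penalty in (4) is within a factor $100/9$ of optimal at every sample size.

## 6 Conclusion

The never-worse guarantee of stratified evaluation extends far beyond stratification. A pairwise repulsion keeps the guarantee exactly, including for exponential moments, and raises the number of scores that can be balanced from logarithmic to linear in the label budget. No non-adaptive procedure with the guarantee can improve on this family's variance reduction by more than a constant factor.

**Limitations.** We treat $P$ as known, as [13] treats its stratum weights. If $P$ is the empirical distribution of a pool, the target is the pool mean. The benchmark is i.i.d. sampling, and our samples may contain repeats, so we do not claim to dominate sampling without replacement. The guarantees concern the exact law (1), which Algorithm 1 approximates with optimization and mixing error. We report no experiments. The best constant in (4) lies in $[1,100/9]$ and remains open, as does the case of procedures that choose inputs after seeing labels.

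**Broader impacts.** These designs let an evaluator use many unvalidated autoraters without risking precision relative to random sampling. They do not correct errors in the human labels.

## References

[1] N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong. Entropic independence: optimal mixing of down-up random walks. *STOC*, 2022.

[2] N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant. Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. *STOC*, 2019.

[3] A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, T. Zrnic. Prediction-powered inference. *Science*, 2023.

[4] A. Angelopoulos, J. Duchi, T. Zrnic. PPI++: efficient prediction-powered inference. arXiv:2311.01453.

[5] T. Kuna, J. Lebowitz, E. Speer. Realizability of point processes. arXiv:math-ph/0612075.

[6] W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures & Algorithms*, 1998.

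[7] N. Bansal, D. Dadush, S. Garg, S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. *Theory of Computing*, 2019.

[8] P. Brändén, J. Huh. Lorentzian polynomials. *Annals of Mathematics*, 2020.

[9] M. Cytrynbaum. The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.

[10] M. Cryan, H. Guo, G. Mousa. Modified log-Sobolev inequalities for strongly log-concave distributions. *FOCS*, 2019.

[11] J.-C. Deville, Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika*, 2004.

[12] R. Dwivedi, L. Mackey. Kernel thinning. *COLT*, 2021.

[13] A. Fisch, J. Maynez, R. A. Hofer, B. Dhingra, A. Globerson, W. W. Cohen. Stratified prediction-powered inference for hybrid language model evaluation. arXiv:2406.04291.

[14] S. Gabler. On unequal probability sampling: sufficient conditions for the superiority of sampling without replacement. *Biometrika*, 1984.

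[15] L. Gurvits. On multivariate Newton-like inequalities. In *Advances in Combinatorial Mathematics*, 2009.

[16] C. Harshaw, F. Sävje, D. Spielman, P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt Walk design. arXiv:1911.03071.

[17] W. Hoeffding. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 1956.

[18] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[19] T. Kaufman, I. Oppenheim. High order random walks: beyond spectral gap. *Combinatorica*, 2020.

[20] J. Lee, J. Oh, J. Seo. Counting homomorphisms in antiferromagnetic graphs via Lorentzian polynomials. arXiv preprint, 2025.

[21] P. Mani, P. Xu, Z. Lipton, M. Oberst. No free lunch: non-asymptotic analysis of prediction-powered inference. arXiv:2505.20178.

[22] R. Mozer, N. Pashley, L. Miratrix. Stratified sampling for model-assisted estimation with surrogate outcomes. arXiv:2602.12992.

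[23] I. Oppenheim. Local spectral expansion approach to high dimensional expanders part I: descent of spectral gaps. *Discrete & Computational Geometry*, 2018.

[24] A. Owen. Monte Carlo variance of scrambled net quadrature. *SIAM Journal on Numerical Analysis*, 1997.

[25] W. Whitt. Uniform conditional variability ordering of probability distributions. *Journal of Applied Probability*, 1985.

[26] L. van der Laan, M. van der Laan. Calibeating prediction-powered inference. arXiv:2604.21260.

[27] D. Wang, H. Wang, Q. Hu. Maximum-variance-reduction stratification for improved subsampling. arXiv:2601.18075.

[28] M. Yamada. Geometrical study of the pair distribution function in the many-body problem. *Progress of Theoretical Physics*, 1961.

[29] T. Zrnic, E. Candès. Active statistical inference. *ICML*, 2024.

## A Proofs

We first prove five lemmas, assuming throughout them that $\max_x\|\psi(x)\|<1$. The law $\mu_{n,h}$ is exchangeable and has full support. The family is also closed under conditioning:

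$$\text{given }X_n=x,\qquad (X_1,\dots,X_{n-1})\sim\mu_{n-1,\;hA(x,\cdot)}.\tag{8}$$

We write $Q$ for the marginal of $\mu_{n,h}$ when $h$ is arbitrary.

**Lemma A.1** (Marginals). *The function $\Gamma$ in (7) has a minimizer $a$, and $\mu_{n,e^a}$ has marginal $P$.*

*Proof.* Adding a constant to $a$ does not change $\Gamma$, so restrict to $\max_xa(x)=0$. In $Z_n(e^a)$, keep only the term in which every $x_i$ equals one fixed maximizer of $a$. This gives

$$\Gamma(a)\ge\tbinom n2\log\min_{x,x'}A(x,x')+n\min_xP(x)\,\max_x|a(x)| .$$

So the minimum is attained. There the gradient $nQ-nP$ vanishes. ∎

Fix $u:\mathcal X\to\mathbb R$ and $\kappa\ge0$, and write $U=\sum_{i=1}^nu(X_i)$. We say that $(u,\kappa)$ has *property $(\star_n)$* if, for all $h>0$ and all $v:\mathcal X\to\mathbb R$,

$$\Phi(v):=\mathrm{Cov}_{\mu_{n,h}}\big(U+v(X_1),\;U+v(X_2)\big)\le\kappa .$$

For $u=0$ and $\kappa=0$, the next lemma is a case of Oppenheim's theorem [23].

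**Lemma A.2** (From two draws to $n$). *Property $(\star_2)$ implies $(\star_n)$ for all $n\ge2$.*

*Proof.* Let $n\ge3$, assume $(\star_{n-1})$, and fix $h$. Constants do not affect $\Phi$, so we work with mean-zero functions in $L^2(Q)$. Define

$$(Mv)(x)=\mathbb E[v(X_1)\mid X_2=x],\qquad b(x)=\mathbb E[U-\mathbb EU\mid X_2=x].$$

By exchangeability, $M$ is self-adjoint and

$$\Phi(v)=\mathrm{Var}(U)+2\langle b,v\rangle+\langle v,Mv\rangle .$$

Apply the law of total covariance given $X_n$. By (8) and $(\star_{n-1})$, the conditional covariance is at most $\kappa$. Both conditional means equal $\mathbb EU+(b+Mv)(X_n)$. Hence

$$\Phi(v)\le\kappa+\|b+Mv\|^2\quad\text{for all mean-zero }v.\tag{9}$$

Let $e$ be a unit eigenvector of $M$ with eigenvalue $\tau$. Full support gives $2(1-\tau)=\mathbb E(e(X_1)-e(X_2))^2>0$. Putting $v=te$ in (9) and letting $t\to\infty$ gives $\tau\le\tau^2$. Therefore $\tau\le0$, and $\Phi$ is concave.

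If $\tau=0$, then (9) gives $2t\langle b,e\rangle\le\kappa+\|b\|^2$ for all real $t$, so $\langle b,e\rangle=0$. Thus $b$ is orthogonal to the kernel of $M$, and $b+Mv^*=0$ for some $v^*$. This $v^*$ is a critical point of $\Phi$ and hence a maximizer. By (9), $\Phi(v^*)\le\kappa$. ∎

**Lemma A.3** (Two draws). *Property $(\star_2)$ holds in each of the following cases:*

*(i) $\psi$ is arbitrary, $u=0$ and $\kappa=0$;*

*(ii) $\psi=(5^{-r/2}f^{\otimes r})_{r\ge1}$, $u=\langle\lambda,f\rangle$ and $\kappa=\frac{100}9\|\lambda\|^2$.*

*Proof.* Scale $h$ to sum to one, and put $m=\sum_xh(x)\psi(x)$. Then

$$Z:=Z_2(h)=1-\|m\|^2,\qquad Q(x)=h(x)\big(1-\langle m,\psi(x)\rangle\big)/Z .$$

Let $g$ have $Q$-mean zero, and put $z=\sum_xh(x)g(x)\psi(x)$. The mean-zero condition reads $\sum_xh(x)g(x)=\langle m,z\rangle$. By Cauchy–Schwarz,

$$\mathrm{Cov}\big(g(X_1),g(X_2)\big)=\frac{\langle m,z\rangle^2-\|z\|^2}{Z}\le-\|z\|^2 .\tag{10}$$

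This proves (i).

In case (ii), $\|\psi\|^2\le\sum_{r\ge1}5^{-r}=1/4$. So $\|m\|^2\le1/4$ and $Z\ge3/4$. Write $m=(m_1,m_2,\dots)$ by tensor degree, and set

$$\omega=\sqrt5\,(\lambda,\,-\lambda\otimes m_1,\,-\lambda\otimes m_2,\dots).$$

Comparing terms degree by degree,

$$\langle\omega,\psi(x)\rangle=u(x)\big(1-\langle m,\psi(x)\rangle\big),\qquad \|\omega\|^2=5\|\lambda\|^2(1+\|m\|^2)\le\tfrac{25}4\|\lambda\|^2 .$$

It follows that

$$\mathrm{Cov}\big(g(X_1),u(X_1)\big)=\langle\omega,z\rangle/Z\le\tfrac{10}3\|\lambda\|\,\|z\|=\sqrt\kappa\,\|z\| .$$

Given $v$, let $g$ be $u+v$ minus its $Q$-mean. Then

$$\Phi(v)=\mathrm{Cov}(g(X_1),g(X_2))+2\,\mathrm{Cov}(g(X_1),u(X_1))+\mathrm{Cov}(u(X_1),u(X_2)).$$

The last term is nonpositive by (i). So $\Phi(v)\le-\|z\|^2+2\sqrt\kappa\|z\|\le\kappa$. ∎

**Lemma A.4** (Variances and exponential moments). *Suppose $(u,\kappa)$ has property $(\star_n)$, and let $\kappa_n=n\kappa/(n-1)$. Under every $\mu_{n,h}$, for all $g:\mathcal X\to\mathbb R$ and $p:\mathcal X\to(0,\infty)$,*

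$$\mathrm{Var}\Big(U+\sum_ig(X_i)\Big)\le n\,\mathrm{Var}(g(X_1))+\kappa_n,\tag{11}$$

$$\mathbb E\Big[e^{U-\mathbb EU}\prod_ip(X_i)\Big]\le\big(\mathbb E\,p(X_1)\big)^n e^{\kappa_n/2}.\tag{12}$$

*Proof.* Expanding and using exchangeability gives the identity

$$\mathrm{Var}\Big(U+\sum_ig(X_i)\Big)=n\,\mathrm{Var}(g(X_1))+\frac n{n-1}\Phi\big((n-1)g\big)-\frac{\mathrm{Var}(U)}{n-1},$$

which proves (11).

For (12), scale $p$ so that $\mathbb E\,p(X_1)=1$. For $s\in[0,1]$ put

$$h_s=h\,\big(1+s(p-1)\big)e^{su},\qquad g_s=\frac{p-1}{1+s(p-1)},\qquad F(s)=\log Z_n(h_s).$$

We have $\partial_s\log h_s=g_s+u$ and $\partial_s^2\log h_s=-g_s^2$. Therefore $F'(0)=\mathbb EU$. With moments taken under $\mu_{n,h_s}$, (11) gives

$$F''(s)=\mathrm{Var}\Big(U+\sum_ig_s(X_i)\Big)-n\,\mathbb E\,g_s(X_1)^2\le\kappa_n .$$

So $F(1)-F(0)\le\mathbb EU+\kappa_n/2$. Since $e^{F(1)-F(0)}=\mathbb E_{\mu_{n,h}}[e^U\prod_ip(X_i)]$, this is (12). ∎

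**Lemma A.5** (Two fictitious examples). *Under every $\mu_{n,h}$, we have $\mathrm{Var}\langle\lambda,S\rangle\le\|\lambda\|^2$.*

*Proof.* Choose $\varepsilon>0$ with $\varepsilon\|\lambda\|<1$. Add two points $o,o'$ to $\mathcal X$, with features $\psi(o)=0$ and $\psi(o')=\varepsilon\lambda$. Give each the weight $\delta>0$.

Consider $n+2$ draws from (1) on the enlarged set, and let $H(x,x')=\mathbb P(X_1=x,X_2=x')$. By Lemmas A.2 and A.3(i), the quadratic form of $H$ is nonpositive on the hyperplane of mean-zero functions. That hyperplane contains a nonzero function supported on $\{o,o'\}$. The corresponding $2\times2$ submatrix therefore has a positive diagonal but is not positive definite. Hence

$$H(o,o)\,H(o',o')\le H(o,o')^2 .$$

Cancel the common factor $\delta^2/Z_{n+2}$ from each entry, and let $\delta\to0$. Terms in which any of the other $n$ draws is fictitious vanish. After division by $Z_n(h)$, the entries $H(o,o)$, $H(o,o')$ and $H(o',o')$ become

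$$1,\qquad\mathbb EW,\qquad(1-\varepsilon^2\|\lambda\|^2)\,\mathbb EW^2,$$

where $W=\prod_{i=1}^n(1-\varepsilon\langle\lambda,\psi(X_i)\rangle)$ and expectations are under the original $\mu_{n,h}$. Thus

$$\mathrm{Var}(W)\le\varepsilon^2\|\lambda\|^2\,\mathbb EW^2 .$$

Since $W=1-\varepsilon\langle\lambda,S\rangle+O(\varepsilon^2)$, dividing by $\varepsilon^2$ and letting $\varepsilon\to0$ proves the claim. ∎

We will also use the following consequence of the conditional independence of the labels. For any design with average marginal $P$,

$$\mathrm{Var}\Big(\sum_iY_i\Big)=n\,\mathbb E[\mathrm{Var}(Y\mid X)]+\mathrm{Var}\Big(\sum_i\eta(X_i)\Big).\tag{13}$$

### A.1 Proof of Theorem 1

All claims pass to limits of laws on the finite set $\mathcal X^n$, so assume $\max_x\|\psi(x)\|<1$.

**(a)** By Lemmas A.2 and A.3(i), Lemma A.4 applies with $u=0$ and $\kappa=0$. The variance bound follows from (13) and (11) with $g=\eta$. The exponential bound is trivial if $\mathbb Ee^{tY}=\infty$. Otherwise apply (12) with $p(x)=\mathbb E[e^{tY}\mid X=x]$.

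**(b)** We use three facts from [8, Section 2].

1. A homogeneous polynomial of degree $n$ with all coefficients positive is Lorentzian if each partial derivative of order $n-2$ is a quadratic form with at most one positive eigenvalue.
2. Linear substitutions with nonnegative coefficients preserve the Lorentzian property.
3. If $\sum_jp_js^jt^{n-j}$ is Lorentzian, then the sequence $p_j/\binom nj$ is log-concave and has no internal zeros.

As in [20], the polynomial $h\mapsto Z_n(h)$ satisfies the first condition. Its derivative in the variables $h(z_1),\dots,h(z_{n-2})$ has matrix proportional to $DAD$, where $D$ is diagonal with entries $\prod_iA(x,z_i)>0$. The matrix $A$ is a rank-one matrix minus a Gram matrix, so it has at most one positive eigenvalue.

Let $p_j=\mathbb P(\sum_iY_i=j)$. Then

$$\sum_jp_js^jt^{n-j}=Z_n\big(s\,h\eta+t\,h(1-\eta)\big)/Z_n(h)$$

is Lorentzian. The cases $\theta^*\in\{0,1\}$ are trivial. Otherwise let $q_j$ be the $\mathrm{Bin}(n,\theta^*)$ probabilities. The ratio $p_j/q_j$ is log-concave without internal zeros, so $J=\{j:p_j>q_j\}$ is an interval. If $J$ is empty, the two laws agree.

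We finish with the usual crossing argument [25]. Choose an affine function $a$ with $\ell\le a$ on $J$ and $\ell\ge a$ at the other integers. The chord through the endpoints of $J$ works, or a supporting line if $|J|=1$. Both laws have mean $n\theta^*$, so

$$\sum_j(p_j-q_j)\ell(j)=\sum_j(p_j-q_j)\big(\ell(j)-a(j)\big)\le0 .$$

**(c)** The variance bound is Lemma A.5. That lemma holds for all weights, so $s\mapsto\log Z_n(he^{s\langle\lambda,\psi\rangle})$ has second derivative at most $\|\lambda\|^2$. Its first derivative at zero is $\mathbb E\langle\lambda,S\rangle$. Integrating twice over $[0,1]$ gives the exponential bound. ∎

### A.2 Proof of Theorem 2

By Lemmas A.2 and A.3(ii), the pair $(\langle\lambda,f\rangle,\,C\|\lambda\|^2)$ has property $(\star_n)$. Use (11) with $g=\eta-\langle\lambda,f\rangle$ in (13). Since $\mathbb E[\mathrm{Var}(Y\mid X)]+\mathrm{Var}(g(X))=\mathrm{Var}(R_\lambda)$, dividing by $n^2$ gives (4).

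For (5), we may assume $\mathbb Ee^{tR_\lambda}<\infty$. Apply (12) with $u=\langle t\lambda,f\rangle$ and $p(x)=\mathbb E[e^{tR_\lambda}\mid X=x]$. Its left side is then $\mathbb E\,e^{t\sum_i(Y_i-\theta^*)}$. ∎

### A.3 Proof of Corollary 1

Theorem 1(a) and the independence of the batches bound the variance of every sample average by its i.i.d. value. In particular,

$$\mathbb E\Big\|\frac1n\sum_iY_i\phi(X_i)-\beta\Big\|^2\le\frac dn\le\frac Ln\to0 .$$

The averages of $Y_i$ and $Y_i^2$ are consistent for the same reason, and $\|\beta\|\le1/2$. Hence $\hat\sigma/\sigma_*\to1$ in probability.

Let $W_b$ be the sum of $(Y_i-\theta^*)/\sqrt{n_0}$ over batch $b$, and take $\lambda=\sqrt L\,\beta$. Since $1\le L=o(n_0)$, we eventually have $|R_\lambda|\le1+\sqrt L/2\le\sqrt{n_0}$. Apply (5) with $t=\pm n_0^{-1/2}$, using $e^x\le1+x+x^2$ on $[-1,1]$. This gives

$$\mathbb Ee^{\pm W_b}\le\exp\big(\sigma_*^2+CL/(n_0-1)\big).$$

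So the $W_b$ have uniformly bounded third absolute moments. By (4), $\mathrm{Var}(W_b)\le\sigma_*^2+o(1)$.

Every subsequence has a further subsequence along which $\sigma_*^2\to s^2>0$ and $\mathrm{Var}(W_b)\to v\le s^2$. Along it, $\sqrt n(\bar Y-\theta^*)=B^{-1/2}\sum_bW_b$ converges to $\mathcal N(0,v)$, by Lyapunov's theorem if $v>0$ and by Chebyshev's inequality if $v=0$. The coverage claim follows from Slutsky's theorem. ∎

### A.4 Proof of Proposition 2

Step 3 is the Gibbs sampler for (1), so it is reversible with respect to $\mu_{n,h}$. For a symmetric function $F$, put $F_j=\mathbb E[F\mid X_1,\dots,X_j]$ and $\Delta_j=\mathbb E(F_j-F_{j-1})^2$. The Dirichlet form of $F$ is $\Delta_n$, and $\mathrm{Var}(F)=\sum_j\Delta_j$. It suffices to show that $\Delta_j\le\Delta_{j+1}$ for $j<n$.

Condition on $X_1,\dots,X_{j-1}$. Then $D=F_{j+1}-F_{j-1}$ is symmetric in $(X_j,X_{j+1})$, and $g(X_j)=F_j-F_{j-1}$ is its conditional mean given $X_j$. By (8) and Lemmas A.2 and A.3(i), $\mathbb E[g(X_j)g(X_{j+1})]\le0$. Therefore

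$$2\,\mathbb Eg(X_j)^2=\mathbb E\big[D\,(g(X_j)+g(X_{j+1}))\big]\le(\mathbb ED^2)^{1/2}\big(2\,\mathbb Eg(X_j)^2\big)^{1/2}.$$

So $\mathbb ED^2\ge2\,\mathbb Eg(X_j)^2$. Averaging over the conditioning gives $\Delta_j+\Delta_{j+1}\ge2\Delta_j$. ∎

### A.5 Proof of Theorem 3

**(a)** Let the labels be $\mathrm{Bernoulli}(p)$, independent of the inputs, and put $D=T-\bar Y$. Definition 1 gives

$$\mathbb E_p\big[D^2+2D(\bar Y-p)\big]\le0 .$$

Taking $p=0$ and $p=1$ shows that $D=0$ almost surely when all labels agree. For any other label vector $y$, let $s=\sum_iy_i$, and let $d_1(y),d_2(y)$ be the first two moments of $D$ given $y$. They are finite and do not depend on $p$. Thus

$$\sum_{y:\,0<s<n}p^{s}(1-p)^{n-s}\big[d_2(y)+2d_1(y)(s/n-p)\big]\le0 .$$

Divide by $p(1-p)$ and integrate over $(0,1)$. The $\mathrm{Beta}(s,n-s)$ law has mean $s/n$, so the $d_1$ terms vanish. Hence every $d_2(y)$ is zero. For each fixed $y$, the estimator therefore equals $\bar y$ almost surely over the inputs and its own randomness. It follows that $T=\bar Y$ under every binary label law.

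Let $\bar P$ be the average marginal, and take $\eta=\varepsilon\mathbf 1_{\{x\}}$. The mean squared error is $\varepsilon\bar P(x)/n+O(\varepsilon^2)$, and it must be at most $\varepsilon P(x)/n$. So $\bar P\le P$ pointwise, which forces $\bar P=P$.

**(b)** Permute the sample at random, so that it is exchangeable with marginal $P$. Define

$$G(x,x')=(n-1)\Big(1-\frac{\mathbb P(X_1=x,X_2=x')}{P(x)P(x')}\Big)\le n-1 .\tag{14}$$

Then $G[g]=-(n-1)\mathrm{Cov}(g(X_1),g(X_2))$. By (13), $n\,\mathrm{Var}(\bar Y)=\mathrm{Var}(Y)-G[\eta]$ for every label. Definition 1 gives $G[\eta]\ge0$ for all $\eta$ with values in $[0,1]$. Shifting and scaling extends this to all functions, so $G$ is positive semidefinite.

**(c)** Factor $G(x,x')=(n-1)\langle f(x),f(x')\rangle$. By (b), $\|f\|\le1$. Let $(Gg)(x)=\sum_{x'}P(x')G(x,x')g(x')$. The variance identity in (b), applied to $Y=g(X)$, gives $G[g]\le\mathrm{Var}(g(X))$. So this operator has spectrum in $[0,1]$ on $L^2(P)$, and it annihilates constants. In particular, $G\eta$ has mean zero and variance at most $\gamma:=G[\eta]$.

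For $a>0$, take $\lambda=a(n-1)\mathbb E[\eta(X)f(X)]$. Then $\langle\lambda,f\rangle=aG\eta$ and $\|\lambda\|^2=a^2(n-1)\gamma$. By (4), the lifted design has

$$n\,\mathrm{Var}(\bar Y)\le\mathrm{Var}(Y)-2a\gamma+(1+C)a^2\gamma .$$

The choice $a=1/(1+C)=9/109$ gives a reduction of $9\gamma/109\ge\gamma/13$. ∎

### A.6 Proof of Proposition 3

**(a)** Let $\sigma_{kj}^2=\min_\lambda\mathrm{Var}(X^{(j)}-\lambda s(X)\mid\mathcal A_k)$, which is at most 1. By [13, Theorem 2], the asymptotic variance ratio at allocation $\rho$ is at least $\sum_kw_k^2\sigma_{kj}^2/\rho_k$. Cauchy–Schwarz and the inequality $y^2\ge1-2(1-y)$ give

$$V_j\ge\Big(\sum_kw_k\sigma_{kj}\Big)^2\ge\Big(\sum_kw_k\sigma_{kj}^2\Big)^2\ge1-2\sum_kw_k(1-\sigma_{kj}^2).$$

Let $\tilde s$ be $s(X)$ standardized within $\mathcal A_k$, or zero if it is constant there. Then

$$\sum_j(1-\sigma_{kj}^2)=\|\mathbb E[X\mid\mathcal A_k]\|^2+\|\mathbb E[X\tilde s\mid\mathcal A_k]\|^2\le2\sup_{\|e\|=1}\mathbb E[\langle e,X\rangle^2\mid\mathcal A_k].$$

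For a unit vector $e$ and an independent standard normal $\xi$,

$$\mathbb E\exp\big(\langle e,X\rangle^2/4\big)=\mathbb E\exp\big(\xi\langle e,X\rangle/\sqrt2\big)\le\mathbb E\exp(\xi^2/4)=\sqrt2 .$$

Jensen's inequality now bounds the supremum by $4\log(\sqrt2/w_k)$. Average over $j$ and use $\sum_kw_k\log(1/w_k)\le\log K$.

**(b)** Permute the sample at random and define $G$ by (14), so that $1-V_j=G[X^{(j)}]$. The assumptions on the counts say that $(n-1)\mathbb P(X_1=x,X_2=x')\le nP(x)P(x')$ for all $x,x'$. Hence $0\le1+G\le n$. Since $G$ has mean zero, $\pi=(1+G)\,P\otimes P$ is a probability measure. By Jensen's inequality, for $t>0$,

$$\sum_j(1-V_j)=\mathbb E_\pi\langle X,X'\rangle\le\frac1t\log\big(n\,\mathbb E_{P\otimes P}\,e^{t\langle X,X'\rangle}\big)\le\frac{\log n}t+\frac{td}2 .$$

The best $t$ gives $\sqrt{2d\log n}$.

**(c)** The coordinates of $X$ are orthonormal in $L^2(P)$. By Theorem 3(b), $\sum_j(1-V_j)=\sum_jG[X^{(j)}]$ is at most the trace $\sum_xP(x)G(x,x)\le n-1$.

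**(d)** Apply Theorem 1(c) with $\lambda=\sqrt d\,e_j$, where $e_j$ is the $j$th basis vector. It gives $\mathrm{Var}(\sum_iX_i^{(j)})\le d$, compared with $n$ under i.i.d. sampling. ∎

### A.7 Proof of Proposition 4

Let $\mathcal X=\{-1,1\}$ and $P(1)=w$, with $w$ as in (b). The count $N_1$ is an integer with half-integer mean, so $\mathrm{Var}(N_1)\ge1/4$. This is Yamada's integrality bound [28]; see [5, Section 2].

**(a)** With $\psi(x)=x$, we have $S=2N_1-n$, so $\mathrm{Var}(S)\ge1$.

**(b)** Take $Y=\mathbf 1\{X=1\}$, and let $\phi$ be its standardization. Then $\sigma_*=0$ and $L=(1-w)/w$. Since $L\,\mathrm{Var}(Y)=(1-w)^2\le1$,

$$n\,\mathrm{Var}(\bar Y)\ge\frac1{4n}\ge\frac{L\,\mathrm{Var}(Y)}{4n}.$$

**(c)** Use the example of Section 5.2 with $f(x)=x/\sqrt d$. Taking $\lambda=0$ shows that the procedure is never worse. Optimizing (4) over multiples of $e_j$ gives

$$V_j\le\min_a\Big\{(1-a)^2+\frac{a^2Cd}{n-1}\Big\}=1-\frac{n-1}{n-1+Cd}.$$

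Proposition 3(c) then forces $n-1+Cd\ge d$. Letting $d\to\infty$ gives $C\ge1$. ∎
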